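# Distributed Optimization with Coupling Constraints at Rate $O(1/k^2)$ for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that minimize a sum of smooth and nonsmooth convex functions under coupled Lipschitz convex inequalities and affine equalities. The IPLUX algorithm of Wu, Wang and Lu solves such problems at rate $O(1/k)$. We give a method of comparable cost per iteration whose objective error and constraint violation are both $O(1/k^2)$. This holds for arbitrary fixed objective and constraint functions, and for Lebesgue-almost every right-hand side at which the problem is solvable and satisfies Slater's condition. No strong convexity, error bound or compactness is assumed. For bounded local domains we also prove an explicit high-probability bound that does not involve the dimension of the decision variables. In that setting the rate is $O(\log^2k/k)$ for every Slater right-hand side, and $O((\log^2k/k)^{1+\alpha})$ outside a set of Hausdorff codimension at least $1-\alpha$. An example shows that no linear-span method improves these exponents in a bound that is uniform in the number of constraints.

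## I. Introduction

We consider $n$ agents that cooperate to solve

$$
\begin{aligned}
\underset{x_i\in\mathbb R^{d_i}}{\text{minimize}}\quad&\Phi(x):=\sum_{i=1}^n\big(f_i(x_i)+h_i(x_i)\big)\\
\text{subject to}\quad&\sum_{i=1}^n g_{ij}(x_i)\le b_j,\quad j=1,\dots,p,\\
&\sum_{i=1}^n g_{ij}(x_i)= b_j,\quad j=p+1,\dots,m.
\end{aligned}\tag{1}
$$

All the functions are convex. Each $f_i$ is smooth, each $h_i$ may be nonsmooth and may encode a local constraint set, and $g_{ij}$ is affine for $j>p$.

Without the coupling constraints, accelerated proximal gradient steps solve (1) at rate $O(1/k^2)$. With them, the worst-case rate of first-order methods is $1/k$. We show that, for any given functions $f_i,h_i,g_{ij}$, a distributed method avoids this loss for all but a null set of vectors $b$.

### A. Motivating Examples

*1) Resource allocation.* In economic dispatch and network utility maximization, $b$ lists demands and capacities. The cost functions stay fixed and are often nonsmooth or not strongly convex, while $b$ is measured anew for each instance. A guarantee for almost every $b$ fits this situation.

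*2) Consensus optimization.* Here the constraints are $x_i-x_{i'}=0$, so the model dictates $b=0$. This vector may be exceptional. Theorem 3 gives the guarantee for a prescribed $b$.

### B. Literature Review

Early distributed methods for nonlinear coupling constraints converge asymptotically [2] or at rate $O(\ln k/\sqrt k)$ [3]. Wu, Wang and Lu [1] obtained $O(1/k)$ for (1), using the virtual queues of [4]. Matching lower bounds for first-order methods use instances whose number of constraints grows with $k$ [5]. Related communication bounds appear in [6].

Faster rates are known under more structure. Strong convexity gives $O(1/k^2)$ [7]. Optimal decentralized complexities are known for smooth objectives with affine constraints [8], [9]. Metric subregularity of the KKT map gives linear convergence [10]. Such subregularity can be obtained from Mignot's differentiability theorem [11] by perturbing the objective as well as $b$. We leave the objective unchanged, so it may be arbitrarily flat near its minimizers.

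Faster rates are also known for more expensive iterations. These solve a coupled subproblem at each step [12], [13], or search the multiplier space with cutting planes [14].

The closest work is that of Wei, Yu, Ling and Neely [15]. For linear constraints, they use an error bound on the dual function to improve on $O(1/k)$. Under quadratic dual growth, which corresponds to our regularity condition with $\alpha=1$, their primal rate is $k^{-5/4}$ up to logarithms.

### C. Contributions and Paper Organization

We propose a V-cycle augmented Lagrangian method (VALM), whose penalty first decreases and then increases. In one iteration each agent evaluates one gradient, solves one local proximal problem and exchanges two rounds of messages with its neighbors. Under Assumption 1 below we prove the following.

1. For almost every $b$ at which (1) is solvable and satisfies Slater's condition, the objective error and the constraint violation are $O(1/k^2)$ (Theorem 1). The only parameters are two Lipschitz constants.
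2. For bounded domains and $b$ uniform in a ball inside the feasible range, the bound is explicit and holds with high probability. It does not involve the dimensions $d_i$ (Theorem 2).
3. For bounded domains, the same schedule adapts to the pointwise smoothness of the optimal value as a function of $b$ (Theorem 3). The exponents are optimal among linear-span methods, for bounds uniform in $m$ (Theorem 4).

Several ingredients are classical. The inner loop is the accelerated scheme of Auslender and Teboulle [16], with the constraint functions kept in the proximal step as in [1], [4]. The contraction of multipliers goes back to [17], [18]. The measure estimate is the sliding-paraboloid argument of Alexandrov, Bakelman and Pucci [19]. Hölder terms are handled as in [20].

With a fixed penalty, these ingredients bound the violation only by $O(1/k)$. The new step is Lemma 3, which shows that the penalty can be raised from a constant to order $k^2$ within $O(k)$ iterations while an accuracy of $O(1/k^2)$ is kept. Its sequence of warm starts resembles recursive regularization [21].

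Section II reformulates the problem, Section III describes VALM, and Section IV analyzes it. Section V gives the lower bound and Section VI concludes. The proofs are in the Appendix.

### D. Notation

All norms are Euclidean. Let $X_i=\operatorname{dom}h_i$ and $X=\prod_iX_i$. Let $g_i=(g_{ij})_{j=1}^m$ and $g(x)=\sum_ig_i(x_i)$.

For vectors indexed by constraints, $w\preceq u$ means $w_j\le u_j$ on inequality rows and $w_j=u_j$ on equality rows. The map $\Pi$ replaces inequality entries by their positive parts and leaves equality entries unchanged. The constraint violation is $\operatorname{viol}(x)=\|\Pi(g(x)-b)\|$. The letter $C$ denotes absolute constants.

## II. Problem Reformulation

### A. Assumptions and the Value Function

**Assumption 1.**

- (a) Each $h_i$ is proper, closed and convex.
- (b) Each $f_i:\mathbb R^{d_i}\to\mathbb R$ is convex and differentiable, and $\nabla f_i$ is $L_f$-Lipschitz on $X_i$, with $L_f>0$.
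- (c) Each $g_{ij}:\mathbb R^{d_i}\to\mathbb R$ is convex, is Lipschitz on $X_i$, and is affine if $j>p$.
- (d) The $n\ge2$ agents communicate over a fixed connected undirected graph.

Define the convex value function
$$V(b)=\inf\{\Phi(x):g(x)\preceq b\}.$$
Let $\mathcal A$ be the affine hull of $\operatorname{dom}V$, let $\mathcal W$ be the parallel linear space, and let $m_0=\dim\mathcal W$. Unless the equalities are redundant on $X$, we have $\mathcal A=\mathbb R^m$. We assume $m_0\ge1$, since otherwise the constraints are vacuous. "Almost every" refers to Lebesgue measure on $\mathcal A$.

Let $\mathcal B$ be the set of $b$ for which (1) has a solution and satisfies Slater's condition. The latter means that some feasible point in the relative interior of $X$ satisfies the inequalities strictly. Assumption 1 with $b\in\mathcal B$ is the setting of [1]. If $\Phi$ is coercive, then $\mathcal B$ is the whole relative interior of $\operatorname{dom}V$.

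### B. Constraint Separation

Following [1], we distinguish two kinds of rows. Row $j$ may be declared *sparse* if some agent, its owner, knows $b_j$ and is adjacent to every other agent that appears in the row. The remaining rows are *dense*. For a dense row, agent $i$ knows a share $b_{ij}$, with $\sum_ib_{ij}=b_j$.

### C. Equivalent Problem

Let $\Lambda$ be the graph Laplacian and $\gamma$ its smallest positive eigenvalue. For each dense row $j$, introduce $s_{\cdot j}\in\mathbb R^n$ and replace the row by the $n$ rows
$$g_{ij}(x_i)-b_{ij}+(\Lambda s_{\cdot j})_i\preceq0,\qquad i=1,\dots,n.$$
Sparse rows are kept as they are. With $y=(x,s)$, we write the resulting system as
$$F(y):=G(x)-\hat b+\boldsymbol\Lambda s\preceq0.\tag{2}$$

Let $Q$ be the linear map that adds the $n$ copies of each dense row and keeps each sparse row. Then
$$QF(y)=g(x)-b,\qquad\|Q\|\le\sqrt n.\tag{3}$$

We regard $\Phi$, $f=\sum_if_i$ and $h=\sum_ih_i$ as functions of $y$. Let $Y=\{(x,s):x\in X\}$, and let $L>0$ be a Lipschitz constant of $F$ on $Y$.

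Theorems 2 and 3 concern the **bounded setting**. In it, $X$ is bounded, a margin $\sigma>0$ is fixed, and $Y$ is restricted by $\|s_{i\cdot}\|\le\bar s$ for every $i$, where
$$\bar s\ge\frac1\gamma\Big(\sup_{x\in X}\|G(x)-\hat b\|+\sigma\Big).\tag{4}$$
In this setting $D$ denotes the diameter of $Y$.

## III. Algorithm

### A. Accelerated Stage

A stage approximately minimizes the augmented Lagrangian of (2) for a multiplier $\lambda$ and a penalty $\beta\ge L_f/L^2$. Given $z_0\in Y$ and a length $T$, set $\bar y_0=z_0$ and $\bar w_0=F(z_0)$. For $t=1,\dots,T$, put $\theta_t=2/(t+1)$ and compute

$$
\begin{aligned}
\tilde y_t&=(1-\theta_t)\bar y_{t-1}+\theta_tz_{t-1},\qquad
\tilde w_t=(1-\theta_t)\bar w_{t-1}+\theta_tF(z_{t-1}),\\
\mu_t&=\Pi(\lambda+\beta\tilde w_t),\\
z_t&=\arg\min_{z\in Y}\ \langle\nabla f(\tilde y_t),z\rangle+h(z)+\langle\mu_t,F(z)\rangle+\frac{2\beta L^2}{t}\|z-z_{t-1}\|^2,\\
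\bar y_t&=(1-\theta_t)\bar y_{t-1}+\theta_tz_t,\qquad
\bar w_t=(1-\theta_t)\bar w_{t-1}+\theta_tF(z_t).
\end{aligned}\tag{5}
$$

The stage returns
$$\operatorname{Stage}(z_0,\lambda,\beta,T)=(\bar y_T,u_T),\qquad u_t:=\frac{\Pi(\lambda+\beta\bar w_t)-\lambda}{\beta}.$$

### B. V-Cycle Augmented Lagrangian Method

Fix $x^0\in X$. Put $y^0=(x^0,0)$ and $\beta_l=2^lL_f/L^2$.

> **Algorithm 1 (VALM).** For $q=1,2,\dots$, run the following cycle.
>
> 1. Set $K=2^q$, $I=2q$, $\lambda=0$ and $T_l=\lceil K/(l+1)^2\rceil$.
> 2. *Descending half.* For $l=I,\dots,0$, compute $(y,u)=\operatorname{Stage}(y^0,\lambda,\beta_l,T_l)$ and set $\lambda\leftarrow\lambda+\beta_lu$.
> 3. *Ascending half.* Keep $\lambda$ fixed and set $y_{-1}=y^0$. For $l=0,\dots,I$, compute $(y_l,u_l)=\operatorname{Stage}(y_{l-1},\lambda,\beta_l,T_l)$.
> 4. Output the $x$-part of $y_I$.

We count every pass through (5) as one iteration, and write $x(k)$ for the latest output after $k$ iterations. A cycle takes $2\sum_lT_l\le7K$ iterations. Hence, for $k\ge14$, the point $x(k)$ comes from a cycle with
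$$k/28\le K\le k.\tag{6}$$

### C. Distributed Implementation

Agent $i$ stores its own blocks of the primal vectors. It also stores the entries of $\lambda,\mu_t,\bar w_t$ that belong to its copies of the dense rows and to the sparse rows it owns.

To evaluate $F$, the agents send their $s$-blocks to their neighbors and the values $g_{ij}(x_i)$ of sparse rows to the owners. A second exchange distributes $\mu_t$. Let $\mu_{ij}$ be agent $i$'s entry for a dense row $j$, or the owner's entry for a sparse row. The minimization in (5) then separates into

$$x_i^+=\arg\min_{v}\ \langle\nabla f_i(\tilde x_i),v\rangle+h_i(v)+\sum_j\mu_{ij}g_{ij}(v)+\frac{2\beta L^2}{t}\|v-x_i\|^2,$$

$$s_{ij}^+=s_{ij}-\frac{t}{4\beta L^2}\sum_{i'\sim i}(\mu_{ij}-\mu_{i'j}).$$

Here $(x_i,s_{i\cdot})$ is agent $i$'s block of $z_{t-1}$. In the bounded setting, $s^+_{i\cdot}$ is then projected onto its ball.

Thus an iteration needs two exchanges, and a stage needs at most one more. Each message has $O(m)$ entries, and agent $i$ maintains $O(d_i+m)$ numbers. The schedule is fixed in advance, so no global test is required.

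## IV. Convergence Analysis

The rate is governed by the behavior of $V$ at the single point $b$.

**Definition 1.** Let $\alpha\in[0,1]$ and suppose that (1) has a solution. The vector $b$ is *$\alpha$-regular* if there are $\xi\in\mathcal W$ and $M,\rho_0,N>0$ such that:

- (i) $V(b+w)\ge V(b)-\langle\xi,w\rangle$ for all $w\in\mathcal W$;
- (ii) for each $w\in\mathcal W$ with $\|w\|\le\rho_0$, some $x(w)$ satisfies $\|x(w)\|\le N$, $g(x(w))\preceq b+w$ and
$$\Phi(x(w))\le V(b)-\langle\xi,w\rangle+M\|w\|^{1+\alpha}.$$

The points $x(w)$ need not approach the solution set as $w\to0$, and no growth of $\Phi$ is required.

**Proposition 1.** *Under Assumption 1, the following hold.*

- *(a) Every $b\in\mathcal B$ is $0$-regular.*
- *(b) Almost every $b\in\mathcal B$ is $1$-regular.*
- *(c) For $0<\alpha<1$, the vectors in $\mathcal B$ that are not $\alpha$-regular form a set of Hausdorff dimension at most $m_0-1+\alpha$.*
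- *(d) Let $X$ be bounded, and let $V$ be finite and $U$-Lipschitz, $U>0$, on a ball of radius $2\sigma$ in $\mathcal A$. Draw $b$ uniformly from the concentric ball of radius $\sigma$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, $b$ is $1$-regular with $\rho_0=\sigma$, $\|\xi\|\le U$ and $M=mU/(2\sigma\eta)$.*

*Proof.* See Appendix A. ∎

We next transfer regularity to (2). Call a pair $(y,u)$ *admissible* if $y\in Y$ and $F(y)\preceq u$. These pairs form a convex set.

Let $\hat{\mathcal W}=\{w:Qw\in\mathcal W\}$. For an $\alpha$-regular $b$, define $\lambda^\star\in\hat{\mathcal W}$ by $\langle\lambda^\star,w\rangle=\langle\xi,Qw\rangle$ for all $w\in\hat{\mathcal W}$. Then $\|\lambda^\star\|\le\sqrt n\|\xi\|$. Define the convex function
$$E(y,u)=\Phi(y)+\langle\lambda^\star,u\rangle-V(b).$$

**Proposition 2.** *Suppose that Assumption 1 holds and $b$ is $\alpha$-regular. In the bounded setting, take $\rho_0\le\sigma$. Put $\rho=\rho_0/\sqrt n$.*

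*(a) Every admissible pair has $u\in\hat{\mathcal W}$, $E(y,u)\ge0$, and*
$$\operatorname{viol}(x)\le\sqrt n\|u\|,\qquad|\Phi(x)-V(b)|\le E(y,u)+\sqrt n\|\xi\|\|u\|.\tag{7}$$

*(b) There is an admissible pair $(y^\star,0)$ with $E(y^\star,0)=0$. For each $w\in\hat{\mathcal W}$ with $\|w\|\le\rho$, there is an admissible pair $(y(w),w)$ with $E(y(w),w)\le nM\|w\|^{1+\alpha}$. The points $y^\star$ and $y(w)$ all lie within some distance $D>0$ of $y^0$. In the bounded setting one can take $D=\operatorname{diam}Y$.*

*Proof.* See Appendix B. ∎

The next three lemmas assume the hypotheses of Proposition 2. The first describes one stage through the merit function
$$H_{\lambda,\beta}(y,u)=E(y,u)+\frac1{2\beta}\|\lambda+\beta u-\lambda^\star\|^2.$$

**Lemma 1.** *Let $(y^+,u^+)=\operatorname{Stage}(z_0,\lambda,\beta,T)$ and $a=4\beta L^2/(T(T+1))$. Then $(y^+,u^+)$ is admissible, and every admissible pair $(y',u')$ satisfies*
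$$H_{\lambda,\beta}(y^+,u^+)\le H_{\lambda,\beta}(y',u')+a\|y'-z_0\|^2,\tag{8}$$
$$\|y^+-y'\|^2\le\|y'-z_0\|^2+H_{\lambda,\beta}(y',u')/a.\tag{9}$$

*Proof.* See Appendix C. ∎

In particular, all the multipliers $\lambda$ of Algorithm 1 lie in $\hat{\mathcal W}$.

Now fix one cycle, and choose $\varepsilon\ge0$ and $\kappa>0$ such that
$$E(y(w),w)\le\varepsilon+\tfrac\kappa2\|w\|^2\qquad\text{for }w\in\hat{\mathcal W},\ \|w\|\le\rho.\tag{10}$$
Put $\vartheta_l=LD(l+1)^2/K$. Suppose that a level $J\in\{0,\dots,I\}$ satisfies
$$\beta_J\ge256\kappa,\qquad\varepsilon\le\beta_J\vartheta_J^2,\tag{11}$$
and that
$$\|\lambda^\star\|\le32\beta_I\vartheta_I,\qquad32\vartheta_I\le\rho.\tag{12}$$
The algorithm does not know $J$. The descending half nevertheless ends with the multiplier accuracy of that level.

**Lemma 2.** *Under (10)–(12), the descending half ends with $\|\lambda-\lambda^\star\|\le5\beta_J\vartheta_J$.*

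*Proof.* See Appendix D. ∎

For a $1$-regular $b$, level $J$ of the ascending half reaches merit $O(K^{-2})$. This bounds the violation only by $O(K^{-1})$. A larger penalty reduces the violation, but it also increases the coefficient $a$ in (8).

We compensate by finding a comparison point very close to the current one. Given a point with residual $u$, mix it with weight $\tau$ with a nearly optimal point for a perturbation close to $-u/\tau$. The residuals cancel, and so do their first-order costs. The remaining cost is of order $\kappa\|u\|^2/\tau$, and the point moves only by $O(\tau)$. The choice $\tau\approx(\kappa/\beta)^{3/4}$ makes both errors summable over the levels.

**Lemma 3.** *Assume (10)–(12). Put $R=D$ in the bounded setting and $R=6\cdot2^J(J+1)^2D$ otherwise, and let $\Theta=LR(J+1)^2/K$. There is an absolute constant $C_1$ such that, if*
$$K\ge C_1(I+1)^3LR/\rho,\tag{13}$$
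*then the ascending half ends with*
$$E(y_I,u_I)\le C\beta_J\Theta^2,\qquad\|u_I\|\le C\,2^{(J-I)/2}\,\Theta.\tag{14}$$

*Proof.* See Appendix E. ∎

We can now state the main result.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $1$-regular $b$, and hence for almost every $b\in\mathcal B$, VALM satisfies*
$$|\Phi(x(k))-V(b)|+\operatorname{viol}(x(k))=O(1/k^2).$$
*The implied constant depends on the instance, including $b$. The exceptional null set depends only on the functions $f_i,h_i,g_{ij}$.*

For bounded domains the constant can be made explicit.

**Theorem 2.** *Suppose that Assumption 1 holds, consider the bounded setting, and draw $b$ as in Proposition 1(d). Put*
$$\Gamma=1+\frac{nmUL^2}{\sigma\eta L_f}.$$
*With probability at least $1-\eta$,*
$$\operatorname{viol}(x(k))\le e_k:=\frac{C\sqrt{n\Gamma}\,\log^2(2\Gamma)\,LD}{k^2},$$
$$|\Phi(x(k))-V(b)|\le\frac{C\,\Gamma\log^4(2\Gamma)\,L_fD^2}{k^2}+Ue_k$$
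*for all $k\ge14$ such that*
$$\frac{k}{\log^3k}\ge C\max\Big\{\sqrt\Gamma,\ \frac{\sqrt nLD}{\sigma},\ \frac{\sqrt nLU}{L_fD}\Big\}.$$

The third theorem covers the exceptional right-hand sides.

**Theorem 3.** *Suppose that Assumption 1 holds, consider the bounded setting, and let $b$ be $\alpha$-regular with $\rho_0\le\sigma$. Then, for all $k\ge k_0$,*
$$|\Phi(x(k))-V(b)|+\operatorname{viol}(x(k))\le
\begin{cases}c\,(\log^2k/k)^{1+\alpha},&0\le\alpha<1,\\ c/k^2,&\alpha=1,\end{cases}$$
*where $c$ and $k_0$ depend only on $\alpha,M,\rho_0,\|\xi\|,n,L_f,L,D$. In particular, the rate is $O(\log^2k/k)$ for every $b\in\mathcal B$. For $0<\alpha<1$, it is $O((\log^2k/k)^{1+\alpha})$ for all $b\in\mathcal B$ outside a set of Hausdorff dimension at most $m_0-1+\alpha$.*

*Proof of Theorems 1–3.* See Appendix F. ∎

**Remark 1.** Lemmas 2 and 3 do not use the choice $I=2q$. With $I=\max\{2q,\lceil K^{1/4}\rceil\}$, a cycle still takes $O(K)$ iterations, and (12) and (13) still hold for large $K$. The objective error in Theorem 1 then remains $O(1/k^2)$, while (14) bounds the violation by $O(\exp(-c'k^{1/4}))$ for an absolute $c'>0$.

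### A. Comparison with Related Works

Table I lists rates for the objective error and the violation, with the main additional requirement of each result.

**Table I.** Comparison of convergence guarantees.

| Method | Main additional requirement | Rate |
|---|---|---|
| Dual subgradient [3] | smooth objective, compact domains | $O(\ln k/\sqrt k)$ |
| IPLUX [1] | none | $O(1/k)$ |
| Homotopy smoothing [15] | linear constraints, quadratic dual growth | $\tilde O(k^{-5/4})$ |
| Accelerated primal-dual [7] | strong convexity | $O(1/k^2)$ |
| Cutting planes [14] | centralized search, few constraints | $\tilde O(1/k^2)$ |
| VALM | $b$ outside a null set | $O(1/k^2)$ |
| VALM | bounded domains | $O(\log^2k/k)$ |

At an exceptional $b$, the guarantee of [1] can be better than ours by the factor $\log^2k$, and it needs no boundedness. Theorem 2 is consistent with the lower bounds of [5], because $\Gamma$ grows with $m$.

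## V. A Worst-Case Example

We adapt the chain constructions of [5], [6] to show that the exponent $1+\alpha$ is sharp.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put $e_{m+1}=0$. Let $Z_1$ and $Z_2$ be the spans of the vectors $e_j-e_{j+1}$ with $j$ odd and $j$ even, respectively. Agent 1 holds $x_1=(x',x'')$ and $b=e_1/(2\sqrt m)$. Agent 2 holds $x_2$. They solve

$$
\begin{aligned}
\text{minimize}\quad&\|x''\|^{1+\alpha}\\
\text{subject to}\quad&x'+x''+x_2=b,\\
&x'\in Z_1,\quad x_2\in Z_2,\quad\|x'\|,\|x''\|,\|x_2\|\le1.
\end{aligned}\tag{15}
$$

We take $f_i=0$ and place the objective and the local constraints in $h_i$.

In a *linear-span method*, each agent starts from zero and its share of $b$. Between exchanges it may form linear combinations of the vectors in $\mathbb R^m$ that it holds or has received. It may also solve any number of problems
$$\min_{x_i}\ h_i(x_i)+\langle\mu,g_i(x_i)\rangle+c_1\|g_i(x_i)-v\|^2+c_2\|x_i-z\|^2,\tag{16}$$
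where $c_1\ge0$, $c_2>0$, and the agent holds $\mu$, $v$ and the blocks of $z$. Its output consists of vectors that it holds. Both IPLUX and VALM, started from zero, are such methods on (15).

**Theorem 4.** *Let $\alpha\in[0,1]$ and $m=k+3$. In (15), $b$ belongs to $\mathcal B$ and is $\alpha$-regular with $M=\rho_0=1$ and $\xi=0$. The parameters $n,L_f,L,D$ can be bounded by absolute constants. After $k$ exchanges, every linear-span method has*
$$|\Phi(x)-V(b)|+\operatorname{viol}(x)\ge(4k+12)^{-1-\alpha}.$$

*Proof.* See Appendix G. ∎

## VI. Conclusion

For any fixed convex data satisfying Assumption 1, VALM solves (1) at rate $O(1/k^2)$ for almost every solvable Slater right-hand side, using only local proximal steps and exchanges between neighbors. On bounded domains it adapts to the pointwise Hölder exponent of the value function.

The analysis assumes a fixed graph, synchronous updates and exact local minimization. The absolute constants are large and have not been optimized, and we make no claim about numerical performance.

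## Appendix

### A. Proof of Proposition 1

For an integer $N$, let $V_N$ be the value function of (1) with the added constraint $\|x\|\le N$. It is convex, satisfies $V_N\ge V$, and is attained wherever it is finite.

Let $b\in\mathcal B$, and choose $N$ larger than the norms of a solution and of a Slater point. Then $V_N(b)=V(b)$. Moving the Slater point slightly within the affine hull of $X$ shows that $V_N$ is finite near $b$ in $\mathcal A$.

It follows that $V$ has a subgradient $-\xi\in\mathcal W$ at $b$, and that $V_N$ is Lipschitz near $b$ [22, Theorems 23.4 and 10.4]. Define
$$\phi(w)=V_N(b+w)-V(b)+\langle\xi,w\rangle\ge0.$$
The vector $b$ is $\alpha$-regular as soon as $\phi(w)=O(\|w\|^{1+\alpha})$. This proves (a).

For (b) and (d) we use the following claim.

*Claim.* Let $W$ be convex and $U$-Lipschitz on $\mathbb R^{m_0}$. Let $\mathcal C_\kappa$ be the set of $b$ for which some $\zeta$ satisfies
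$$W(b+w)\le W(b)+\langle\zeta,w\rangle+\tfrac\kappa2\|w\|^2\quad\text{for all }w.\tag{17}$$
Then every ball $B$ of radius $\sigma$ satisfies $|B\setminus\mathcal C_\kappa|\le\frac{m_0U}{\kappa\sigma}|B|$.

To prove it, note that (17) forces $\zeta=\nabla W(b)$. Thus $\|\zeta\|\le U$, and $\mathcal C_\kappa$ is closed. Take $b,b'\in\mathcal C_\kappa$ with gradients $\zeta,\zeta'$. In (17), bound the left side below by the tangent plane at $b'$, and set $w=(\zeta'-\zeta)/\kappa$. This gives
$$W(b')+\langle\zeta',b-b'\rangle+\frac{\|\zeta-\zeta'\|^2}{2\kappa}\le W(b).$$
Adding the symmetric inequality yields $\|\zeta-\zeta'\|^2\le\kappa\langle\zeta-\zeta',b-b'\rangle$. Therefore $P(b)=b-\nabla W(b)/\kappa$ is nonexpansive on $\mathcal C_\kappa$.

For any $z$, the function $W-\frac\kappa2\|\cdot-z\|^2$ attains its maximum at some $b$. This point lies in $\mathcal C_\kappa$, with $P(b)=z$ and $\|b-z\|\le U/\kappa$. The claim is trivial if $U\ge\kappa\sigma$. Otherwise $P(B\cap\mathcal C_\kappa)$ contains a ball of radius $\sigma-U/\kappa$. A nonexpansive map does not increase volume, so
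$$|B\cap\mathcal C_\kappa|\ge\Big(1-\frac U{\kappa\sigma}\Big)^{m_0}|B|\ge\Big(1-\frac{m_0U}{\kappa\sigma}\Big)|B|.$$
This proves the claim.

A convex Lipschitz function on a ball has a convex extension to the whole space with the same constant. For (d), apply the claim to such an extension of $V$, with $\kappa=mU/(\sigma\eta)$. At a contact point, take $\xi=-\nabla V(b)$.

For (b), cover the relative interior of each $\operatorname{dom}V_N$ that has dimension $m_0$ by countably many balls on whose doubles $V_N$ is Lipschitz. Apply the claim on each ball and let $\kappa\to\infty$. Outside a countable union of null sets, (17) holds for $V_N$, for some $\kappa$ and all small $w$. Since $\phi\ge0$, we must have $\zeta=-\xi$. Hence $\phi(w)=O(\|w\|^2)$.

For (c), let $\mathfrak m$ be the distributional Laplacian of $V_N$, which is a Radon measure on the interior of its domain in $\mathcal A$. Put $\varsigma=m_0-1+\alpha$. The points where $\limsup_{r\to0}\mathfrak m(B(b,r))/r^{\varsigma}=\infty$ form a set of zero $\varsigma$-dimensional Hausdorff measure [23, Theorem 6.9].

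At any other $b$, the mean of $\phi$ over the sphere of radius $r$ is a constant multiple of
$$\int_0^r\mathfrak m(B(b,t))\,t^{1-m_0}\,dt=O(r^{1+\alpha}).$$
By convexity, $\phi(w)$ is at most its mean over $B(w,\|w\|)$. Since $\phi\ge0$, that mean is at most $2^{m_0}$ times the mean over $B(0,2\|w\|)$. Thus $\phi(w)=O(\|w\|^{1+\alpha})$. Taking the union of the exceptional sets over $N$ proves (c).

### B. Proof of Proposition 2

If $(y,u)$ is admissible, then (3) gives $g(x)\preceq b+Qu$. Hence $Qu\in\mathcal W$, and
$$\Phi(x)\ge V(b+Qu)\ge V(b)-\langle\lambda^\star,u\rangle.$$
Also $\operatorname{viol}(x)\le\|Qu\|$. Together with the definition of $E$, this proves (a).

For (b), let $w\in\hat{\mathcal W}$ with $\|w\|\le\rho$, so that $\|Qw\|\le\rho_0$. Take $x=x(Qw)$ from Definition 1 and put $v=G(x)-\hat b-w$. Then $Qv\preceq0$.

For each dense row, set $s_{\cdot j}=-\Lambda^\dagger v_{\cdot j}$. Every entry of $v_{\cdot j}+\Lambda s_{\cdot j}$ equals $(Qv)_j/n$. Therefore $y(w)=(x,s)$ satisfies $F(y(w))\preceq w$, and
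$$E(y(w),w)\le M\|Qw\|^{1+\alpha}\le nM\|w\|^{1+\alpha}.$$
These points are bounded, because $\|x\|\le N$ and $\|s\|\le\|v\|/\gamma$. In the bounded setting they lie in $Y$ by (4). The same construction with $w=0$ and an optimal $x$ gives $y^\star$.

### C. Proof of Lemma 1

Define
$$\psi(w)=\min_{u\succeq w}\Big\{\langle\lambda,u\rangle+\frac\beta2\|u\|^2\Big\}=\frac{\|\Pi(\lambda+\beta w)\|^2-\|\lambda\|^2}{2\beta}.$$
This function is convex, and its gradient $\Pi(\lambda+\beta w)$ is $\beta$-Lipschitz. For $w=\bar w_t$, the minimizer is $u_t$. Convexity gives $F(\bar y_t)\preceq\bar w_t\preceq u_t$, so $(\bar y_t,u_t)$ is admissible.

Write $H=H_{\lambda,\beta}$. Expanding the square shows that
$$H(y,u)=\Phi(y)+\langle\lambda,u\rangle+\tfrac\beta2\|u\|^2+c_0$$
for a constant $c_0$. Consequently
$$P_t:=\Phi(\bar y_t)+\psi(\bar w_t)=H(\bar y_t,u_t)-c_0.$$

Consider the convex model
$$\mathcal M_t(z)=f(\tilde y_t)+\langle\nabla f(\tilde y_t),z-\tilde y_t\rangle+h(z)+\psi(\tilde w_t)+\langle\mu_t,F(z)-\tilde w_t\rangle.$$
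By convexity of $f$ and $\psi$,
$$\mathcal M_t(y')\le\Phi(y')+\psi(F(y'))\le H(y',u')-c_0.\tag{18}$$

We have $\bar y_t-\tilde y_t=\theta_t(z_t-z_{t-1})$ and $\bar w_t-\tilde w_t=\theta_t(F(z_t)-F(z_{t-1}))$. The descent inequalities for $f$ and $\psi$, followed by convexity of $f$, $\psi$ and $h$, give
$$P_t\le(1-\theta_t)P_{t-1}+\theta_t\mathcal M_t(z_t)+\frac{\theta_t^2}2(L_f+\beta L^2)\|z_t-z_{t-1}\|^2.$$
Here $\theta_t(L_f+\beta L^2)/2\le2\beta L^2/t$. The point $z_t$ minimizes the strongly convex function $\mathcal M_t+(2\beta L^2/t)\|\cdot-z_{t-1}\|^2$ over $Y$. Hence
$$P_t\le(1-\theta_t)P_{t-1}+\theta_t\Big[\mathcal M_t(y')+\frac{2\beta L^2}t\big(\|y'-z_{t-1}\|^2-\|y'-z_t\|^2\big)\Big].$$

Multiply by $t(t+1)/2$, use (18), and sum. For every $t\le T$ we obtain
$$\frac{t(t+1)}2\big[H(\bar y_t,u_t)-H(y',u')\big]+2\beta L^2\|y'-z_t\|^2\le2\beta L^2\|y'-z_0\|^2.$$
The case $t=T$ gives (8). Since $H\ge0$ on admissible pairs, each $\|y'-z_t\|^2$ is at most the right side of (9). The point $y^+$ is a convex combination of $z_1,\dots,z_T$, so (9) follows.

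### D. Proof of Lemma 2

At level $l$, the coefficient in Lemma 1 satisfies
$$a_l\le4\beta_lL^2(l+1)^4/K^2,\tag{19}$$
so $a_lD^2\le4\beta_l\vartheta_l^2$. Let $\delta$ and $\delta_+$ be the distances from the multiplier to $\lambda^\star$ before and after this level. The left side of (8) is at least $\delta_+^2/(2\beta_l)$.

Let $l\ge J$ and suppose that $\delta\le32\beta_l\vartheta_l$. By (12), this holds for $l=I$. The vector $w=(\lambda^\star-\lambda)/\beta_l$ lies in $\hat{\mathcal W}$ and has norm at most $32\vartheta_l\le\rho$. Apply (8) with the pair $(y(w),w)$, for which the quadratic term of $H$ vanishes. By (10) and (11),
$$\delta_+^2\le\frac\kappa{\beta_l}\delta^2+2\beta_l\varepsilon+8\beta_l^2\vartheta_l^2\le(4+2+8)\beta_l^2\vartheta_l^2.$$
Thus $\delta_+\le4\beta_l\vartheta_l$. For $l\ge1$ this is at most $32\beta_{l-1}\vartheta_{l-1}$. By induction, the distance after level $J$ is at most $4\beta_J\vartheta_J$.

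For $l<J$, apply (8) with $(y^\star,0)$. This gives $\delta_+^2\le\delta^2+8\beta_l^2\vartheta_l^2$. Since $\sum_{l<J}\beta_l^2\le\beta_J^2/3$, the final squared distance is at most $(16+8/3)\beta_J^2\vartheta_J^2\le25\beta_J^2\vartheta_J^2$.

### E. Proof of Lemma 3

Throughout the ascending half, $d=\lambda-\lambda^\star$ is fixed. Put $\Delta=\beta_J\Theta^2$. Since $R\ge D$, condition (11) and Lemma 2 give
$$\varepsilon\le\Delta,\qquad\|d\|^2\le25\beta_J^2\vartheta_J^2\le25\beta_J\Delta.\tag{20}$$

*1) The iterates stay bounded.* We show that
$$\|y_l-y(w)\|\le R\qquad\text{for }-1\le l\le I,\ \|w\|\le\rho.\tag{21}$$
This is immediate in the bounded setting. Otherwise, (9) with the pair $(y^\star,0)$ gives
$$\|y_l-y^\star\|^2\le\|y_{l-1}-y^\star\|^2+\frac{\|d\|^2}{2\beta_la_l}.$$
Because $T_l\le K$, we have $1/(2\beta_la_l)\le K^2/(4\beta_l^2L^2)$. Summing over the levels,
$$\|y_l-y^\star\|^2\le D^2+\frac{\|d\|^2K^2}{3\beta_0^2L^2}\le10\cdot4^J(J+1)^4D^2.$$
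Together with $\|y^\star-y(w)\|\le2D$, this proves (21).

*2) The merit at level $J$.* For $l\ge J$, define
$$H_l=H_{\lambda,\beta_l}(y_l,u_l),\qquad\hat H_l=\max\{H_l,25\Delta\},\qquad v_l=\Big\|u_l+\frac d{\beta_l}\Big\|+\frac{\|d\|}{\beta_l}.$$
By $E\ge0$ and (20),
$$\|u_l\|^2\le v_l^2\le\frac{4H_l+50\Delta}{\beta_l}\le\frac{6\hat H_l}{\beta_l}.\tag{22}$$

At level $J$, apply (8) with the pair $(y(w),w)$ for $w=-d/\beta_J$. Here $\|w\|\le5\vartheta_J\le\rho$. By (10), (19) and (21),
$$H_J\le\varepsilon+\tfrac{25}2\kappa\Theta^2+4\Delta\le6\Delta.$$
Hence $\hat H_J=25\Delta$.

*3) Passing from level $l$ to level $l+1$.* Let $l=J+\nu<I$, and suppose that $v_l\le\rho$. Set
$$\tau=\max\{2^{-3\nu/4},\,v_l/\rho\}\in(0,1],\qquad w=-\frac1\tau\Big(\frac d{\beta_{l+1}}+(1-\tau)u_l\Big)\in\hat{\mathcal W}.$$
The vector in parentheses equals $(1-\tau)(u_l+d/\beta_l)+(\tau-\frac12)d/\beta_l$. Therefore $\|w\|\le v_l/\tau\le\rho$.

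Consider the admissible pair
$$(y',u')=(1-\tau)(y_l,u_l)+\tau\,(y(w),w).$$
It has $u'=-d/\beta_{l+1}$, so the quadratic term of $H_{\lambda,\beta_{l+1}}(y',u')$ vanishes. Convexity of $E$ and (10) give
$$E(y',u')\le(1-\tau)H_l+\tau\varepsilon+\frac{\kappa v_l^2}{2\tau}\le\hat H_l+\frac{\kappa v_l^2}{2\tau}.$$
By (21), $\|y'-y_l\|\le\tau R$. Hence (8) yields
$$H_{l+1}\le\hat H_l+\frac{\kappa v_l^2}{2\tau}+a_{l+1}R^2\,2^{-3\nu/2}+a_{l+1}R^2\,\frac{v_l^2}{\rho^2}.\tag{23}$$

We bound the last three terms in turn. By (11) and (22),
$$\frac{\kappa v_l^2}{2\tau}\le\frac{3\kappa}{\beta_J}2^{-\nu/4}\hat H_l\le2^{-\nu/4}\hat H_l.$$
By (19) and $l+2\le(J+1)(\nu+2)$,
$$a_{l+1}R^2\,2^{-3\nu/2}\le8(\nu+2)^4\,2^{-\nu/2}\Delta.$$
By (19), (22) and (13) with $C_1\ge7$,
$$a_{l+1}R^2\frac{v_l^2}{\rho^2}\le48\Big(\frac{LR(I+1)^2}{K\rho}\Big)^2\hat H_l\le\frac{\hat H_l}{I+1}.$$
Substituting into (23), we obtain
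$$\hat H_{l+1}\le\Big(1+2^{-\nu/4}+\frac1{I+1}\Big)\hat H_l+8(\nu+2)^4\,2^{-\nu/2}\Delta.\tag{24}$$

*4) Closing the induction.* Define the absolute constant
$$C_0=\exp\Big(1+\sum_{\nu\ge0}2^{-\nu/4}\Big)\Big(25+8\sum_{\nu\ge0}(\nu+2)^42^{-\nu/2}\Big).$$
If (24) holds at the levels $J,\dots,l-1$, then $\hat H_l\le C_0\Delta$. By (22),
$$v_l^2\le6C_0\,2^{J-l}\,\Theta^2.$$
Condition (13) implies $\Theta\le\rho/C_1$. Choosing $C_1\ge\max\{32,\sqrt{6C_0}\}$ ensures $v_l\le\rho$, so the induction continues up to $l=I$. At that level it gives (14).

### F. Proof of Theorems 1–3

We have $2^I=K^2$ and $\beta_JL^2=2^JL_f$. Whenever (10)–(13) hold, (7) and (14) therefore give

$$
\begin{aligned}
\operatorname{viol}(x)&\le e:=\frac{C\sqrt n\,2^{J/2}(J+1)^2LR}{K^2},\\
|\Phi(x)-V(b)|&\le\frac{C\,2^J(J+1)^4L_fR^2}{K^2}+\|\xi\|e.
\end{aligned}\tag{25}
$$

Condition (13) implies the second inequality of (12). Since $\beta_I\vartheta_I\ge L_fDK/L$, the first holds once
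$$K\ge\frac{\sqrt nL\|\xi\|}{L_fD}.\tag{26}$$
In each case below, $J$ is the least nonnegative integer with $\beta_J\ge256\kappa$, and (6) converts $K$ into $k$.

*Theorem 1.* By Proposition 2, (10) holds with $\varepsilon=0$ and $\kappa=2nM$. Then $J$ and $R$ do not depend on $K$. For all large $K$ we have $J\le I$, (13) and (26), so (25) is $O(K^{-2})$. Proposition 1(b) gives the statement for almost every $b$. Definition 1 does not involve the graph, the shares or the starting point.

*Theorem 2.* On the event of Proposition 1(d), (10) holds with $\varepsilon=0$, $\kappa=nmU/(\sigma\eta)$ and $\rho=\sigma/\sqrt n$. Hence $2^J\le512\Gamma$ and $J+1\le C\log(2\Gamma)$. The three lower bounds on $k$ imply $J\le I$, (13) and (26), respectively. Now apply (25) with $R=D$ and $\|\xi\|\le U$.

*Theorem 3.* For $\alpha=1$, repeat the proof of Theorem 1 with $R=D$. For $\alpha<1$, put
$$\omega=\frac{LD}K\Big(\frac{(1-\alpha)q}2\Big)^2.$$
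Since $\|w\|^{1+\alpha}\le\omega^{1+\alpha}+\omega^{\alpha-1}\|w\|^2$, condition (10) holds with $\varepsilon=nM\omega^{1+\alpha}$ and $\kappa=2nM\omega^{\alpha-1}$.

For large $q$, the number $2^J$ is within constant factors of $(K/q^2)^{1-\alpha}$. In particular, $(1-\alpha)q/2\le J\le I$. It follows that $\omega\le\vartheta_J$ and
$$\varepsilon=\kappa\omega^2/2\le\beta_J\vartheta_J^2,$$
so (11) holds. Conditions (13) and (26) hold for large $K$, because $R=D$.

Both bounds in (25) are then $O(2^Jq^4/K^2)=O((q^2/K)^{1+\alpha})$. All constants and thresholds depend only on the listed parameters. The last two assertions follow from Proposition 1(a) and (c).

### G. Proof of Theorem 4

Split the sum
$$b=\frac1{2\sqrt m}\sum_{j=1}^m(e_j-e_{j+1})$$
into its odd and even terms. This gives $x'\in Z_1$ and $x_2\in Z_2$, each of norm at most $1/2$. With $x''=0$, the resulting point is optimal and satisfies Slater's condition, and $V(b)=0$.

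Taking $x''=w$ shows that $0\le V(b+w)\le\|w\|^{1+\alpha}$ for $\|w\|\le1$. Since $V\ge0$ everywhere, $b$ is $\alpha$-regular as stated. We may take $n=2$, $L_f=1$, $L=4$, $\sigma=1$ and $\bar s=2$, so $D$ is bounded by an absolute constant.

Suppose that the data of (16) are supported on the first $t$ coordinates, with $t$ even for agent 1 and $t$ odd for agent 2. Then (16) is invariant under changing the signs of all later coordinates. Its unique minimizer is therefore supported on the first $t$ coordinates as well.

Before the first exchange, all vectors are thus supported on the first two coordinates, and each exchange adds at most one more. After $k$ exchanges, coordinate $m=k+3$ is still zero.

We may assume that the output lies in $X$, since otherwise its objective value is infinite. A vector of $Z_1$ or $Z_2$ with zero last coordinate has entries that sum to zero. The entries of $b-x'-x_2$ therefore sum to $1/(2\sqrt m)$, and
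$$\|x''\|+\operatorname{viol}(x)\ge\|b-x'-x_2\|\ge\frac1{2m}.$$
One of the two terms on the left is at least $1/(4m)$. Hence $\|x''\|^{1+\alpha}+\operatorname{viol}(x)\ge(4m)^{-1-\alpha}$.
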